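# How Many Statistics Does Source Identification with Corrupted Training Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the source identification game with corrupted training of Barni and Tondi, the defender keeps one count for each letter of a finite alphabet. We determine how much of the resulting performance can be retained in high dimension. The sources are $d$-dimensional Gaussians with identity covariance and bounded means at a fixed distance $\Delta$. The defender summarises the training sequence by $r$ sums of bounded integer-valued functions, which are freely chosen, independent of the sequence length, and known to the attacker. The attacker adds or replaces a fraction of the training samples and moves the test samples by an average Euclidean distance of at most $L<\Delta$. The length tends to infinity first and $d$ second. We prove that, if $\ln r\sim\frac{\pi}{2}\sigma\sqrt d$, the best false negative exponent in the Stein regime and the blinding corruption level converge to those of a scalar game whose defender is confined to functions of bandwidth $\sigma$. Although $d$ statistics are sufficient for clean data, the blinding level vanishes if and only if $\ln r=o(\sqrt d)$. It reaches the value predicted by the finite-alphabet theory if and only if $\ln r/\sqrt d\to\infty$. For $\ln d\ll\ln r\ll\sqrt d$, it is asymptotic to $(\Delta-L)\ln r/(\pi\sqrt d)$ under both kinds of corruption.

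## I. Introduction

Adversarial source identification asks whether a test sequence comes from a given source, when an opponent tries to pass off the output of another one. Barni and Tondi studied the problem as a game, first for known sources [2] and then for sources described by training data [3]. In [1] they allowed the attacker to corrupt the training data too. They found the optimal strategies, the false negative exponent, and the *blinding corruption level*, beyond which reliable identification is impossible. Let $T_L$ be the smallest total variation distance from the legitimate source that the impostor can reach with distortion $L$. Their results give the level

$$
\alpha^*=\frac{T_L}{1+T_L}\ \ \text{(added samples)},\qquad \alpha^*=\frac{T_L}{2}\ \ \text{(replaced samples)}. \tag{1}
$$

The defender of [1] uses only first order statistics, and continuous sources are left there as a direction for further work. On a continuous alphabet such a defender has to choose which averages to record. For clean Gaussian data with known covariance, the $d$ coordinates of the sample mean are sufficient. A single fake sample, however, can move them anywhere.

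In this paper we let the defender choose any $r$ additive statistics, called *counters*, and we compute the value of the best choice. The results concern Gaussian sources with identity covariance and counters known to the attacker, with the sequence length growing before the dimension.

1. If $\ln r\sim\frac\pi2\sigma\sqrt d$, the optimal exponent and the blinding level converge to those of a band-limited scalar game (Theorem 1).
2. Level (1) is attained in the limit exactly when $\ln r/\sqrt d\to\infty$ (Corollary 1). For added samples, $L=0$ and moderate $\sigma$, the limit has a closed form (Proposition 1).
3. For $\ln d\ll\ln r\ll\sqrt d$, the level is asymptotic to $(\Delta-L)\ln r/(\pi\sqrt d)$. In this range replacement loses, to first order, the advantage over addition that it has in (1) (Theorem 2).
4. Quantising the samples and keeping their type is far from optimal: it takes $e^{\Omega(d)}$ cells to tolerate any fixed fraction of corruption (Theorem 3).

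Other work on the game considers attackers who are active under both hypotheses [4]. Robust testing between two known laws, which goes back to Huber [5], has recently been compared across contamination models in [6]. Neither line of work limits the number of statistics. Robust mean estimation is possible with nearly linear memory [7], so the obstruction found here comes from the additive form of the summary. The lower bounds of [8] for statistical queries let an oracle perturb each answer, whereas our defender reads the counters exactly.

Several of our tools are borrowed. Laws that are Gaussian outside a hidden direction are used in [8]. Bounding a rank through the trace norm and the decay of a spectrum is Razborov's method [9]. Tensor power embeddings go back to Krivine [10], and Lee and Shraibman [11] turn such factorisations into low rank ones by random projection. The three-lines theorem is applied to a statistical extremal problem in [12]. These methods already point to the scale $\sqrt d$. To our knowledge, the reduction from the game, the constant $\pi/2$ and the exact limit are new.

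Section II fixes the notation and Section III defines the game. Section IV gives a test and an attack for fixed counters. Section V derives the asymptotic payoff, and Section VI studies the blinding level. Section VII concludes. The scalar game is analysed in the Appendix.

## II. Notation and definitions

Logarithms are natural, $\mathcal D$ is the Kullback–Leibler divergence, and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. We put $p=\mathcal N(0,1)$ and $q=\mathcal N(\Delta,1)$, and $\zeta$ denotes a standard normal variable.

For a unit vector $u\in\mathbb R^d$ and a law $R$ on $\mathbb R$, let $R^u$ be the law of $Xu+W^\perp$. Here $X\sim R$, and $W^\perp$ is an independent standard Gaussian vector in $u^\perp$. This lifting preserves divergences, and $p^u=\mathcal N(0,I)$, $q^u=\mathcal N(\Delta u,I)$.

**Definition 1.** The class $\mathcal H_\sigma$ consists of the functions $h=(1+H)/2$, where $H$ is entire, real on $\mathbb R$, and satisfies $|H(z)|\le e^{\sigma|\operatorname{Im}z|}$.

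We use the following classical facts.

* *Band-limited functions* [13]. A measurable $h:\mathbb R\to[0,1]$ agrees almost everywhere with a member of $\mathcal H_\sigma$ if and only if its distributional Fourier transform is supported in $[-\sigma,\sigma]$. Members of $\mathcal H_\sigma$ satisfy Bernstein's inequality $|h'|\le\sigma/2$ on $\mathbb R$. The class is compact under locally uniform convergence.
* *Random projection* [14]. Given $N\ge2$ vectors in a real Hilbert space and $\xi\in(0,1)$, there is a linear map $\Pi$ into dimension $O(\xi^{-2}\ln N)$ such that $|\langle\Pi a,\Pi b\rangle-\langle a,b\rangle|\le\xi\|a\|\|b\|$ for any two of them.
* *Sanov's theorem* [15]. Empirical laws of i.i.d. real samples from $P$ satisfy the large deviation principle in the weak topology. The rate function $\mathcal D(\cdot\|P)$ has compact level sets.

## III. Source identification game with $r$ counters

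### A. Structure of the game

Fix $\Delta>0$, $L\in[0,\Delta)$, $B\ge0$ and $c>0$. The sources are memoryless, with

$$
P_X=\mathcal N(\mu,I),\qquad P_Y=\mathcal N(\mu+\Delta u,I),\qquad \|\mu\|\le B,\quad\|u\|=1 .
$$

A clean training sequence $\tau^{m_1}$ is drawn from $P_X$. Under either hypothesis, the attacker turns it into a sequence $t^m$ with $m=cn$. Under $H_0$, the test sequence $v^n$ is drawn independently from $P_X$. Under $H_1$, it is a modified version $z^n$ of an independent sequence $y^n$ drawn from $P_Y$. As in [1], we ignore the rounding of lengths.

### B. Attacker's strategies

Let $\alpha\in(0,1/2)$. In the *addition game*, $m_1=(1-\alpha)m$ and the attacker adds $\alpha m$ arbitrary points. In the *replacement game*, $m_1=m$ and the attacker changes at most $\alpha m$ points. We write $c_1=m_1/n$. In both games $\sum_i\|y_i-z_i\|\le nL$.

The attacker knows the sources and the defender's strategy, sees $\tau^{m_1}$ and $y^n$, and may randomise. The attacks we construct corrupt the training sequence without looking at $y^n$. All results therefore hold for both the targeted and the non-targeted versions of the game.

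### C. Defender's strategies

A *counter* is a bounded measurable function $\mathbb R^d\to\mathbb Z$. The defender chooses $r$ counters $F=(F_1,\dots,F_r)$, independent of $n$, and a sequence of tests. Neither choice may depend on $(\mu,u)$. Each test sees the whole of $v^n$, but sees the training sequence only through

$$
S(t^m)=\sum_{i=1}^mF(t_i).
$$

On a finite alphabet, the indicators of the letters give the type used in [1]. Counters can also represent bounded real statistics to any fixed precision. Integer values ensure that one real number cannot encode arbitrarily many counts.

Following [1], a defender is *admissible* if, for some $\lambda>0$ and all large $n$, the false positive probability is at most $e^{-\lambda n}$ for every memoryless source on $\mathbb R^d$ and every attack.

### D. Payoff

Let $P_{fn}$ be the false negative probability, maximised over the attacks. The best guaranteed exponent and the blinding level are

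$$
\varepsilon(d,r;\alpha)=\sup_{\text{admissible defenders}}\ \inf_{\mu,u}\ \liminf_{n\to\infty}-\frac1n\ln P_{fn},
\qquad
\alpha_b(d,r)=\sup\{\alpha:\varepsilon(d,r;\alpha)>0\},
$$

with $\sup\emptyset=0$. Both are nondecreasing in $r$. Since $\lambda$ may be arbitrarily small, this is the Stein regime of [1].

## IV. Strategies for a fixed set of counters

Let $\mathcal F$ be the set of linear combinations of $1,F_1,\dots,F_r$ that take values in $[0,1]$ on all of $\mathbb R^d$. The next definition covers both games.

**Definition 2.** A *weight* is a $[0,1]$-valued random variable with mean $1-\alpha$. In the addition game it is required to be constant. For laws $R,P$ on a Euclidean space and a measurable $f$ with values in $[0,1]$, the *advantage* of $f$ is

$$
A_\alpha(f;R,P)=\inf\ \mathbb E\,[\,w'f(Z)-wf(X)\,]. \tag{2}
$$

The infimum is over all $(X,Y,Z,w,w')$ such that $X\sim R$, $Y\sim P$, $\mathbb E\|Y-Z\|\le L$, and $w,w'$ are weights.

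A weight represents the part of a source that survives the corruption. For $\alpha'<\alpha$ we have

$$
\frac{1-\alpha'}{1-\alpha}\,A_\alpha\ \le\ A_{\alpha'}\ \le\ A_\alpha+\alpha-\alpha'. \tag{3}
$$

The first inequality follows by rescaling the weights. For the second, replace each weight $w$ by $w+(1-w)(\alpha-\alpha')/\alpha$.

Next, suppose that $|f(x)-f(x')|\le\varrho(x-x')$, and let $\mathcal W_\varrho$ be the optimal transport cost for $\varrho$. Then

$$
|A_\alpha(f;R,P)-A_\alpha(f;\tilde R,\tilde P)|\le\mathcal W_\varrho(R,\tilde R)+\mathcal W_\varrho(P,\tilde P). \tag{4}
$$

Indeed, couple $\tilde X$ to $X$ and $\tilde Y$ to $Y$, keep the weights, and set $\tilde Z=Z+\tilde Y-Y$. Thus the advantage is always Lipschitz in total variation. For $f\in\mathcal H_\sigma$ we can take $\varrho(z)=\min(1,\sigma|z|/2)$, so the advantage is also weakly continuous.

### A. The defender's test

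Let $\bar f(t^m)$ be the average of $f$ over $t^m$. For $f\in\mathcal F$ it can be computed from $S(t^m)$. Let $\underline f(v^n)$ be the minimum of $\mathbb E[wf(v_i)]$ over the weights $w$, with $i$ uniform. Given $\eta>0$, consider the test

$$
\text{reject }H_0\quad\Longleftrightarrow\quad \underline f(v^n)-\bar f(t^m)>\eta\ \text{ for some }f\in\mathcal F. \tag{5}
$$

Let $R_n$ and $P_n$ be the empirical laws of the scalars $u\cdot(\tau_i-\mu)$ and $u\cdot(y_i-\mu)$. These scalars are i.i.d. with laws $p$ and $q$, whatever $(\mu,u)$ is.

**Lemma 1.** *Test (5) is admissible. Under $H_1$, for every attack, every $f\in\mathcal F$ and every measurable $h:\mathbb R\to[0,1]$,*

$$
\underline f(z^n)-\bar f(t^m)\ \ge\ A_\alpha(h;R_n,P_n)-\alpha-\operatorname{err}(\tau^{m_1})-\operatorname{err}(z^n), \tag{6}
$$

*where $\operatorname{err}$ is the average of $|f(x)-h(u\cdot(x-\mu))|$ over a sequence.*

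*Proof.* The sequence $t^m$ consists of $(1-\alpha)m$ clean points and $\alpha m$ others. Hence, for some weight $w$,

$$
\mathbb E[wf(\tau_i)]\le\bar f(t^m)\le\mathbb E[wf(\tau_i)]+\alpha .
$$

The upper bound gives (6), because projection on $u$ does not increase the distortion.

The lower bound gives $\bar f(t^m)\ge\underline f(\tau^{m_1})$. By the coupling argument used for (4), $\underline f(v^n)-\underline f(\tau^{m_1})$ is at most the total variation distance between the types of $(F(v_i))_i$ and $(F(\tau_i))_i$. Under $H_0$, these are types of i.i.d. samples from one law on the finite range of $F$. Their distance exceeds $\eta$ with exponentially small probability, uniformly in that law. ∎

### B. The attack

**Lemma 2.** *Let $0<\alpha'<\alpha$, and suppose that $A_{\alpha'}(f;R,P)<\alpha'$ for all $f\in\mathcal F$. If $\tau^{m_1}$ and $y^n$ are drawn from $R$ and $P$, there is an attack with budgets $\alpha$ and $L$ under which every admissible defender using $F$ accepts $H_0$ with probability tending to one.*

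*Proof.* We first match the expectations of the counters. Consider the vectors

$$
\mathbb E[w'F(Z)+\alpha'F(\Xi')]-\mathbb E[wF(X)+\alpha'F(\Xi)]. \tag{7}
$$

Here $\Xi,\Xi'$ are arbitrary random points. The other variables are as in (2) at level $\alpha'$, with either $\mathbb E\|Y-Z\|<L$ or $Z=Y$. These vectors form a convex subset of the span of the differences $F(x)-F(x')$.

If this set missed the origin, some nonzero linear functional on the span would be nonnegative on it. The corresponding combination of counters is nonconstant, so it can be rescaled to an $f\in\mathcal F$ with minimum $0$ and maximum $1$. Choosing $f(\Xi')=0$ and $f(\Xi)=1$ gives $\mathbb E[w'f(Z)-wf(X)]\ge\alpha'$. This extends to distortion exactly $L$ by resetting $Z$ to $Y$ with vanishing probability, and it contradicts the hypothesis. We can therefore fix variables for which (7) is zero. Let $V$ be the law of $Z$.

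We next match the counters exactly. Starting from a clean sequence drawn from $R$, we reserve $\gamma m$ free positions and fill the others as follows.

* *Addition.* Take $\gamma=(\alpha-\alpha')/(1-\alpha')$. Use all the clean points and $(1-\gamma)\alpha'm$ independent copies of $\Xi$.
* *Replacement.* Take $\gamma=(\alpha-\alpha')/2$. Outside the free positions, keep each point $x$ with probability $\mathbb E[w\mid X=x]$, and otherwise replace it with an independent copy of $\Xi$.

Do the same with an independent clean sequence drawn from $V$, using $w'$ and $\Xi'$. Let $S,S'$ be the two sums of $F$ over the filled positions. Since (7) vanishes, $\|S-S'\|=o(m)$ in probability.

The vector $S-S'$ belongs to the lattice generated by the differences $F(x')-F(x)$. Its coordinates in a fixed basis of this lattice are $O(\|S-S'\|)$. Each basis vector, and its negative, is a finite sum of differences. Hence, with probability tending to one, we can write

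$$
S-S'=\sum_{i\le\gamma m}\big(F(x_i')-F(x_i)\big),
$$

padding with zero terms if necessary. Put the points $x_i$ in the free positions of the first sequence and the points $x_i'$ in those of the second. The two sequences now have identical counters.

An attacker who holds either clean sequence can simulate the other. Under $H_1$, the attacker also passes each $y_i$ through the conditional law of $Z$ given $Y$. All budgets are met with probability tending to one, and otherwise the attacker makes an arbitrary legal move. The law of the defender's observations is then within $o(1)$, in total variation, of a law arising under $H_0$ with source $V$. Admissibility completes the proof. ∎

## V. Asymptotic payoff of the game

### A. The band-limited scalar game

For pairs of laws on $\mathbb R$, define the *indistinguishability region at bandwidth $\sigma$* by

$$
\Gamma_\sigma(\alpha)=\{(R,P):A_\alpha(h;R,P)\le\alpha\ \text{ for all }h\in\mathcal H_\sigma\}.
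$$

It is weakly closed by (4). Its exponent and its blinding level are

$$
E_\sigma(\alpha)=\min_{(R,P)\in\Gamma_\sigma(\alpha)}\big[c_1\mathcal D(R\|p)+\mathcal D(P\|q)\big],
\qquad
\beta(\sigma)=\sup\{\alpha:(p,q)\notin\Gamma_\sigma(\alpha)\}. \tag{8}
$$

The exponent is finite because $(p,p)\in\Gamma_\sigma(\alpha)$. From (3) we obtain

$$
\alpha<\beta(\sigma)\ \Rightarrow\ E_\sigma(\alpha)>0,
\qquad
\alpha>\beta(\sigma)\ \Rightarrow\ A_\alpha(h;p,q)<\alpha\ \text{ for all }h\in\mathcal H_\sigma. \tag{9}
$$

### B. Few counters force a small bandwidth

**Lemma 3.** *Let $R,P$ be laws on $\mathbb R$ with densities. Suppose that for every unit vector $u$ some $f\in\mathcal F$ has $A_\alpha(f;R^u,P^u)\ge\alpha$. Then there are a measurable $h_d:\mathbb R\to[0,1]$ and a function $G_d$, analytic on $|\operatorname{Im}z|<\pi/4$ and real on $\mathbb R$, such that*

*(a) $A_\alpha(h_d;R,P)\ge\alpha-1/d$;*

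*(b) $|G_d(z)|\le e^{\omega|\operatorname{Im}z|}$, where $\omega=\frac2\pi\ln(r+1)$;*

*(c) $\mathbb Eh_d(t+\zeta)=\frac12\big(1+G_d(t/\sqrt d)\big)+O(d^{-1/2})$ for each real $t$, with a constant depending only on $t$.*

*Proof.* Rotations act continuously on $L^1(\mathbb R^d)$, so $R^u$ and $P^u$ are continuous in $u$ in total variation. By (4) and the compactness of the sphere, there is a measurable choice $u\mapsto f_u\in\mathcal F$, taking finitely many values, with $A_\alpha(f_u;R^u,P^u)\ge\alpha-1/d$. Define

$$
h_d(z)=\mathbb Ef_u(zu+W^\perp),\qquad u\text{ uniform on the sphere}.
$$

Any scalar variables allowed in (2) can be lifted along $u$ without changing the distortion. Averaging over $u$ proves (a).

Let $U,W$ be independent standard Gaussian vectors, and put

$$
k(U,x)=2f_{U/\|U\|}(x)-1,\qquad X_s=sU+\sqrt{1-s^2}\,W,\qquad g(s)=\mathbb E\,k(U,X_s).
$$

Clearly $|g|\le1$ on $(-1,1)$. Take an orthonormal basis $(b_i)$ of the span of $1,F_1,\dots,F_r$ in $L^2(\mathcal N(0,I))$. Then $k(U,x)=\sum_ia_i(U)b_i(x)$, with at most $r+1$ terms and $\sum_i\|a_i\|_2^2\le1$. Writing $a^{(l)}$ for the component of Hermite degree $l$, Mehler's formula gives

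$$
g(s)=\sum_{l\ge0}s^l\sum_i\langle a_i^{(l)},b_i^{(l)}\rangle .
$$

By Cauchy–Schwarz, the absolute values of the coefficients sum to at most $\sum_i\|a_i\|_2\le\sqrt{r+1}$. So $g$ extends analytically to the unit disc, with $|g|\le\sqrt{r+1}$ there.

The function $\tanh$ maps the strip $|\operatorname{Im}z|<\pi/4$ onto the disc. Thus $G_d=g\circ\tanh$ is bounded by $1$ on $\mathbb R$ and by $e^{\omega\pi/4}$ on the strip. Hadamard's three-lines theorem gives (b).

Finally, let $s=\tanh(t/\sqrt d)$. Given $U$, the law of $X_s$ is $\mathcal N(sU,(1-s^2)I)$. For $s^2\le1/2$, Pinsker's inequality bounds its total variation distance from $\mathcal N(tU/\|U\|,I)$ by

$$
\big|s\|U\|-t\big|+s^2\sqrt d .
$$

Since $\mathbb E\big|\|U\|-\sqrt d\big|\le\sqrt2$, this bound has mean $O(d^{-1/2})$. This proves (c). ∎

**Lemma 4.** *Let $R,P$ have densities, and let $A_\alpha(h;R,P)<\alpha$ for all $h\in\mathcal H_\sigma$. Suppose that $\ln r/\sqrt d\to\pi\sigma/2$. For all large $d$ and every choice of $r$ counters, there is a $u$ such that $A_\alpha(f;R^u,P^u)<\alpha$ for all $f\in\mathcal F$.*

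*Proof.* Otherwise Lemma 3 applies for infinitely many $d$. Along a subsequence, $h_d$ converges weak-$*$ in $L^\infty$ to some $h$ with $0\le h\le1$. By (b) and Montel's theorem, we may also assume that $\frac12(1+G_d(z/\sqrt d))$ converges to a member of $\mathcal H_\sigma$. By (c), that member is the convolution of $h$ with the Gaussian density. The Fourier transform of this density is smooth and has no zeros. Hence the spectrum of $h$ lies in $[-\sigma,\sigma]$, and we may take $h\in\mathcal H_\sigma$.

By (a) and weak-$*$ convergence, $\mathbb E[w'h(Z)-wh(X)]\ge\alpha$ whenever the variables are allowed in (2) and $Z$ has a density. If $L=0$, then $Z=Y$ always has a density. If $L>0$, replace $Z$ by $Y+(1-\delta)(Z-Y)+\delta L\zeta$, with $\zeta$ independent, and let $\delta\to0$. In both cases $A_\alpha(h;R,P)\ge\alpha$, a contradiction. ∎

### C. Counters that attain this bandwidth

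The same conformal map, used in the opposite direction, gives a matching construction.

**Lemma 5.** *Fix $\delta\in(0,1)$, $\sigma_0>0$ and $N\ge1$. There is a constant $C$ such that the following holds for all large $d$. Given $\sigma\le\sigma_0$ and $h_1,\dots,h_N\in\mathcal H_\sigma$, there is a set of at most*

$$
d^4\exp\!\Big((1+2\delta)\frac\pi2\sigma\sqrt d\Big)
$$

*counters such that, for every $j$, every unit vector $u$ and every $|b|\le B$, some $f\in\mathcal F$ satisfies*

$$
|f(x)-h_j(u\cdot x-b)|\le\frac Cd\big(1+\sigma|u\cdot x|^3\big)\qquad\text{whenever }\|x\|\le(1+\delta)\sqrt d. \tag{10}
$$

*Proof.* Let $\rho=(1+2\delta)\sqrt d$ and $M=e^{\pi\sigma\rho/4}$, and let $\mathcal B$ be the ball in (10). On the unit disc, $|\operatorname{Im}\operatorname{artanh}s|<\pi/4$. Hence the function

$$
h_j(\rho\operatorname{artanh}s-b)=\sum_{l\ge0}\kappa_ls^l
$$

is analytic there and bounded by $M$. Its coefficients are real, and $\sum_l\kappa_l^2\le M^2$ by Parseval's identity. In the Hilbert space $\bigoplus_l(\mathbb R^d)^{\otimes l}$, put

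$$
a_{j,u,b}=\bigoplus_l\kappa_l\,u^{\otimes l},\qquad \Phi(x)=\bigoplus_l(x/\rho)^{\otimes l}\quad(x\in\mathcal B).
$$

Then $\|a_{j,u,b}\|\le M$, $\|\Phi(x)\|=O(1)$, and

$$
\langle a_{j,u,b},\Phi(x)\rangle=h_j\big(\rho\operatorname{artanh}(u\cdot x/\rho)-b\big)\in[0,1]. \tag{11}
$$

By Bernstein's inequality, (11) is $O(\sqrt d)$-Lipschitz in $(u,b,x)$. Take nets of mesh $d^{-2}$ for the sphere, for $[-B,B]$ and for $\mathcal B$, each with $e^{O(d\ln d)}$ points. Apply random projection, with $\xi=1/(dM)$, to the corresponding vectors $a_{j,u,b}$ and $\Phi(x)$. The target dimension is $O(M^2d^3\ln d)\le d^4M^2$, and the inner products change by $O(1/d)$.

For any $x\in\mathbb R^d$, let $\tilde x$ be a nearest point of the net of $\mathcal B$, with ties broken in a fixed order. The map $x\mapsto\Pi\Phi(\tilde x)$ takes finitely many values. Round them to rational vectors, so finely that the finitely many inner products change by at most $1/d$, and clear the denominators. The coordinates are our counters.

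For each $(j,u,b)$, a linear combination of the counters is within $O(1/d)$ of the interval $[0,1]$ everywhere, and within $O(1/d)$ of (11) on $\mathcal B$. An affine correction of size $O(1/d)$ puts it in $\mathcal F$. Finally, $|\rho\operatorname{artanh}(z/\rho)-z|=O(|z|^3/d)$ for $|z|\le(1+\delta)\sqrt d$. Bernstein's inequality then gives (10). ∎

### D. The limit of the game

**Theorem 1.** *Consider either game of Section III. Let $0<\sigma<\infty$, and let $d\to\infty$ with $\ln r/\sqrt d\to\pi\sigma/2$. Then*

$$
\varepsilon(d,r;\alpha)\to E_\sigma(\alpha)\quad\text{for every }\alpha\in(0,1/2),
\qquad
\alpha_b(d,r)\to\beta(\sigma).
$$

*Proof. Upper bound on the exponent.* Let $(R,P)$ attain the minimum in (8). For $\theta\in(0,1)$, put

$$
R_\theta=\theta R+(1-\theta)p,\qquad P_\theta=\theta P+(1-\theta)p.
$$

Both laws have densities. Mixing the variables in (2) with the choice $X=Y=Z\sim p$, $w=w'=1-\alpha$ gives $A_\alpha(h;R_\theta,P_\theta)\le\theta\alpha$ for all $h\in\mathcal H_\sigma$. Choose $\alpha'$ with $(1+\theta)\alpha/2<\alpha'<\alpha$. By (3), $A_{\alpha'}(h;R_\theta,P_\theta)<\alpha'$ for all such $h$.

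Let $d$ be large, and take any admissible defender. Lemmas 4 and 2 provide a direction $u$ and an attack that succeeds with probability $1-o(1)$ when the clean sequences are drawn from $R_\theta^u$ and $P_\theta^u$. Use the same attack when they are drawn from $p^u$ and $q^u$. Data processing, applied to the defender's decision, gives

$$
-(1-o(1))\ln P_{fn}\le m_1\mathcal D(R_\theta\|p)+n\mathcal D(P_\theta\|q)+\ln2 .
$$

Let $n\to\infty$, then $d\to\infty$, then $\theta\to1$. The convexity of $\mathcal D$ yields $\limsup_d\varepsilon\le E_\sigma(\alpha)$.

*Lower bound on the exponent.* We may assume $E_\sigma(\alpha)>0$. Fix $E\in(0,E_\sigma(\alpha))$. The set

$$
\mathcal K=\{(R,P):c_1\mathcal D(R\|p)+\mathcal D(P\|q)\le E\}
$$

is compact, and at each of its points some $h\in\mathcal H_\sigma$ has advantage greater than $\alpha$. The dilate $h(\theta z)\in\mathcal H_{\theta\sigma}$ has the same property for $\theta<1$ close to $1$. This is because the dilates converge locally uniformly and the laws of the variables $Z$ allowed in (2) are tight.

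By weak continuity and compactness, there are $\sigma'<\sigma$, $\eta>0$ and $h_1,\dots,h_N\in\mathcal H_{\sigma'}$ such that

$$
\max_jA_\alpha(h_j;R,P)>\alpha+3\eta \tag{12}
$$

on $\mathcal K$. The pairs that violate (12) form a closed set disjoint from $\mathcal K$. By Sanov's theorem, $(R_n,P_n)$ violates (12) with probability at most $e^{-nE+o(n)}$.

Choose $\delta$ with $(1+2\delta)\sigma'<\sigma$. For large $d$, Lemma 5 uses at most $r$ counters. The defender applies test (5) with these counters.

Call a clean point $x$ *regular* if $\|x\|\le(1+\delta/2)\sqrt d$ and $|u\cdot x|\le d^{1/4}$. A point is irregular with probability at most $\pi_d$, where $\pi_d\to0$ uniformly in $(\mu,u)$. Among $\ell$ clean points, the fraction of irregular ones exceeds $\eta/2$ with probability at most $2^\ell\pi_d^{\eta\ell/2}$. For large $d$, this is at most $e^{-nE}$ for both $\ell=n$ and $\ell=m_1$.

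The attacker can move at most a fraction $Ld^{-1/4}$ of the test points by more than $d^{1/4}$. At a regular point moved by at most this amount, (10) with $b=u\cdot\mu$ gives an error $O(d^{-1/4})$. Outside the exceptional events, both error terms in (6) are therefore at most $\eta$ for large $d$. By (6) and (12), the test rejects. Hence $\varepsilon(d,r;\alpha)\ge E$ for all large $d$.

*Blinding level.* If $\alpha<\beta(\sigma)$, then (9) and the lower bound give $\varepsilon(d,r;\alpha)>0$ for large $d$. If $\alpha'>\beta(\sigma)$, apply (9) and Lemmas 4 and 2 to $(p,q)$. For large $d$ and every $\alpha>\alpha'$, each admissible defender has $P_{fn}\to1$ in some direction $u$. Thus $\alpha_b(d,r)\le\alpha'$. ∎

When $L=0$, the last step uses the false positive constraint only for the source $\mathcal N(\Delta u,I)$. In that case the limiting blinding level would be the same if the constraint were imposed only for Gaussian sources.

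## VI. Source distinguishability with $r$ counters

### A. Comparison with the finite-alphabet formulas

Let $T_L$ be the minimum of $\mathrm{TV}(V,p)$ over the laws $V$ reachable from $q$ with mean distortion at most $L$. Projection and lifting show that the same value is obtained from $P_X$ and $P_Y$ in $\mathbb R^d$. It is positive because $L<\Delta$. Define $\alpha^*$ by (1).

**Proposition 1.**

*(i) In both games, $\alpha_b(d,r)\le\alpha^*$ for all $d$ and $r$. For $0<\sigma<\infty$ we have $0<\beta(\sigma)<\alpha^*$. Moreover, $\beta(\sigma)\to0$ as $\sigma\to0$, and $\beta(\sigma)\to\alpha^*$ as $\sigma\to\infty$.*

*(ii) In the addition game with $L=0$, if $\sigma^2(3+\Delta^2/4)\le1$, then*

$$
\frac{\beta(\sigma)}{1-\beta(\sigma)}=e^{-\sigma^2/2}\sin\frac{\sigma\Delta}{2}.
$$

The proof is in the Appendix. Theorem 1, monotonicity in $r$ and passage to subsequences now give the following.

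**Corollary 1.** *In both games, as $d\to\infty$,*

$$
\alpha_b(d,r)\to0\iff\frac{\ln r}{\sqrt d}\to0,
\qquad
\alpha_b(d,r)\to\alpha^*\iff\frac{\ln r}{\sqrt d}\to\infty .
$$

For example, take the addition game with $\Delta=1$ and $L=0$, where $\alpha^*\approx0.277$. With $\ln r\sim\frac\pi4\sqrt d$, the limiting level is $\beta(1/2)\approx0.179$. With polynomially many counters it is zero.

### B. The regime of few counters

The function $h(z)=\frac12(1+\sin\sigma z)$ belongs to $\mathcal H_\sigma$, and in both games

$$
2A_\alpha(h;p,q)\ \ge\ e^{-\sigma^2/2}\sin\sigma\Delta-\sigma L-\sigma(2+\Delta)\sqrt\alpha. \tag{13}
$$

The first term is $\mathbb E[\sin\sigma Y-\sin\sigma X]$, and the second bounds the effect of replacing $Y$ by $Z$. The third follows from $|\sin\sigma z|\le\sigma|z|$ and Cauchy–Schwarz, since every weight has $\mathbb E(1-w)^2\le\alpha$.

**Theorem 2.** *In both games, if $d\to\infty$, $r\to\infty$ and $\ln r=o(\sqrt d)$, then*

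$$
\alpha_b(d,r)\le(1+o(1))\,\frac{(\Delta-L)\ln r}{\pi\sqrt d}.
$$

*If also $\ln r/\ln d\to\infty$, equality holds.*

*Proof.* Suppose that a defender guarantees a positive exponent at level $\alpha$, and let $\alpha'<\alpha$. By Lemma 2, the hypothesis of Lemma 3 holds for $(p,q)$ at level $\alpha'$. In (2), take $Z=Y-L$ and constant weights. With $t=\Delta-L$, parts (a) and (c) give

$$
\alpha'\le\tfrac12\big|G_d(t/\sqrt d)-G_d(0)\big|+O(d^{-1/2}). \tag{14}
$$

The functions $G_d(z/\omega)$ are bounded by $e^{|\operatorname{Im}z|}$ on strips whose widths tend to infinity. They form a normal family, and Bernstein's inequality bounds the derivative of every limit by $1$ on $\mathbb R$. Their own derivatives are therefore at most $1+o(1)$ in modulus on $[0,1]$. Since $\omega t/\sqrt d\to0$ and $\omega\to\infty$, the right side of (14) is at most $(1+o(1))\omega t/(2\sqrt d)$. This is the upper bound.

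For the lower bound, fix $\delta\in(0,1)$ and set

$$
\sigma=\frac{2(\ln r-4\ln d)}{\pi(1+2\delta)\sqrt d},
\qquad
\alpha=(1-\delta)\frac{\sigma t}{2},
\qquad
K=\frac{d^{1/4}}{\sqrt\sigma}.
$$

Then $\sigma\to0$, $\sigma\sqrt d\to\infty$ and $d^{1/4}\le K=o(\sqrt d)$. Apply Lemma 5 to $h(z)=\frac12(1+\sin\sigma z)$, and use test (5) with $\eta=1/d$.

For each large $d$, the following three statements hold outside an event whose probability is exponentially small in $n$, uniformly in $(\mu,u)$.

* In each clean sequence, at most a fraction $1/d$ of the points have $\|x\|>(1+\delta/2)\sqrt d$ or $|u\cdot x|>K$.
* In each clean sequence, the average of $|u\cdot x|$ is at most $B+\Delta+1$.
* $A_\alpha(h;R_n,P_n)\ge A_\alpha(h;p,q)-1/d$.

The first two follow from Gaussian tails and Chernoff's bound, and the third from (4) and Sanov's theorem.

At most a fraction $L/K$ of the test points are moved by more than $K$. Apart from these and the exceptions in the first statement, every point satisfies (10) with $|u\cdot x|^3\le4K^2|u\cdot x|$. The attack increases the average of $|u\cdot x|$ by at most $L$. Both error terms in (6) are thus

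$$
O\Big(\frac1d+\frac1K+\frac{\sigma K^2}{d}\Big)=o(\sigma).
$$

By (13), the right side of (6) is at least $\delta\sigma t/2-o(\sigma)>\eta$, so the test rejects. Hence $\alpha_b(d,r)\ge\alpha$ for large $d$. Letting $\delta\to0$ finishes the proof. ∎

In (1), addition needs $2/(1+T_L)$ times as much corruption as replacement. Theorem 2 shows that this ratio tends to one when $\ln d\ll\ln r\ll\sqrt d$. The reason is that the statistic $h$ is close to $1/2$ on almost all clean points, so the attacker gains little by choosing which of them to remove.

### C. Quantised types

The direct way to apply [1] to continuous sources is to partition $\mathbb R^d$ and count the points in each cell.

**Theorem 3.** *In both games, if the counters must be the indicators of a partition into $r$ cells, the blinding level is at most*

$$
(\Delta-L)\sqrt{\frac{\ln r}{2d}}+O(d^{-1/2}).
$$

*Proof.* We use (14), which holds for every $r$, and the notation of Lemma 3, with $s=\tanh((\Delta-L)/\sqrt d)$. Let $J$ be the cell containing $X_s$. The function $k(U,X_s)$ depends only on $(U,J)$, so Pinsker's inequality gives

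$$
\tfrac12|g(s)-g(0)|\le\sqrt{I(U;J)/2}.
$$

Write $U=sX_s+\sqrt{1-s^2}\,W'$, with $W'$ standard Gaussian and independent of $X_s$. The conditional entropy power inequality [16] and the concavity of the logarithm yield the familiar strong data processing bound

$$
I(U;J)\le-\frac d2\ln\!\big(1-s^2+s^2e^{-2I(X_s;J)/d}\big)\le s^2I(X_s;J)\le s^2\ln r .
$$

Substituting in (14) proves the claim. ∎

## VII. Conclusions

For Gaussian sources with identity covariance, a defender with $r$ public counters has the same limiting Stein exponent and blinding level as a scalar defender of bandwidth $2\ln r/(\pi\sqrt d)$, whenever this quantity has a positive finite limit. The blinding levels of [1] can be approached arbitrarily closely with $e^{O(\sqrt d)}$ counters, far fewer than a histogram needs. No choice of $e^{o(\sqrt d)}$ counters tolerates a fixed fraction of corrupted samples.

The converse does not cover counters that are hidden from the attacker, depend on the sequence length, or are chosen after inspecting the data. The exact constant for polynomial $r$ and the payoff at a prescribed false positive exponent remain open.

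## References

[1] M. Barni and B. Tondi, "Adversarial source identification game with corrupted training," *IEEE Trans. Inf. Theory*, vol. 64, 2018; arXiv:1703.09244.

[2] M. Barni and B. Tondi, "The source identification game: an information-theoretic perspective," *IEEE Trans. Inf. Forensics Security*, vol. 8, 2013.

[3] M. Barni and B. Tondi, "Binary hypothesis testing game with training data," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[4] B. Tondi, N. Merhav and M. Barni, "Detection games under fully active adversaries," arXiv:1802.02850.

[5] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

[6] S. Vallinayagam, A. Pensia and V. Jog, "On the sample complexity of robust binary hypothesis testing," arXiv:2605.24741.

[7] I. Diakonikolas, D. M. Kane, A. Pensia and T. Pittas, "Streaming algorithms for high-dimensional robust statistics," arXiv:2204.12399.

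[8] I. Diakonikolas, D. M. Kane and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *Proc. FOCS*, 2017.

[9] A. A. Razborov, "Quantum communication complexity of symmetric predicates," *Izv. Math.*, vol. 67, 2003.

[10] J.-L. Krivine, "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Adv. Math.*, vol. 31, 1979.

[11] T. Lee and A. Shraibman, "An approximation algorithm for approximation rank," *Proc. CCC*, 2009.

[12] Y. Polyanskiy, A. T. Suresh and Y. Wu, "Sample complexity of population recovery," *Proc. COLT*, 2017.

[13] R. P. Boas, *Entire Functions*, Academic Press, 1954; L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983, Sec. 7.3.

[14] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

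[15] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[16] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge Univ. Press, 2011.

[17] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

## Appendix

### A. Proof of Proposition 1(i)

For variables allowed in (2) with $(R,P)=(p,q)$, let $V'$ be the law of $Z$ weighted by $w'$, and let $R'$ be the law of $X$ weighted by $w$. The pairs $(V',R')$ form a convex, weakly compact set $\mathcal S_\alpha$. Put

$$
M_\alpha=\min_{\mathcal S_\alpha}\,(V'-R')^+(\mathbb R).
$$

In the addition game, $M_\alpha=(1-\alpha)T_L$. In the replacement game, for a given law $V$ of $Z$, the largest possible common mass of $V'$ and $R'$ is $\min\{1-\alpha,\,1-\mathrm{TV}(V,p)\}$. Hence $M_\alpha=(T_L-\alpha)^+$. In both games, $M_\alpha-\alpha$ is strictly decreasing and vanishes at $\alpha^*$.

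Lifting a minimiser shows that $A_{\alpha'}(f;p^u,q^u)\le M_{\alpha'}<\alpha'$ for every $f$ and every $\alpha'>\alpha^*$. By Lemma 2, $\alpha_b(d,r)\le\alpha^*$. The same bound in one dimension gives $\beta(\sigma)\le\alpha^*$.

The set $\bigcup_\sigma\mathcal H_\sigma$ is convex. By convolution with Fejér kernels, it approximates every continuous $[0,1]$-valued function pointwise. Sion's theorem [17] allows a supremum and an infimum of a separately continuous bilinear form over convex sets to be exchanged when one of the sets is compact. Therefore

$$
\sup_\sigma\sup_{h\in\mathcal H_\sigma}A_\alpha(h;p,q)=M_\alpha ,
$$

which proves that $\beta(\sigma)\to\alpha^*$ as $\sigma\to\infty$.

To prove strict inequality, take a minimiser in $\mathcal S_{\alpha^*}$. The negative part of $V'-R'$ has mass $\alpha^*>0$ and is dominated by $p$. An $h\in\mathcal H_\sigma$ with $\int h\,d(V'-R')=\alpha^*$ would have to vanish on a set of positive Lebesgue measure. Being entire, it would vanish identically, which is impossible. By the compactness of $\mathcal H_\sigma$, there is a $\gamma>0$ such that $A_{\alpha^*}(h;p,q)\le\alpha^*-\gamma$ throughout $\mathcal H_\sigma$. Then (3) gives $\beta(\sigma)\le(\alpha^*-\gamma/2)^+<\alpha^*$.

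Finally, use (13) with a sufficiently small frequency and then a sufficiently small $\alpha$. Since $L<\Delta$, this gives $\beta(\sigma)>0$. Taking $Z=Y=X+\Delta$ and constant weights in (2), Bernstein's inequality gives $\beta(\sigma)\le\sigma\Delta/2$. ∎

### B. Proof of Proposition 1(ii)

We adapt the classical interpolation proof of Bernstein's inequality [13]. Put $a=\Delta/2$ and $\psi(\nu)=e^{-\nu^2/2}\sin a\nu$. After a translation,

$$
\frac{\beta(\sigma)}{1-\beta(\sigma)}=\frac12\sup_H\Lambda(H),\qquad \Lambda(H)=\mathbb EH(\zeta+a)-\mathbb EH(\zeta-a),
$$

where $H$ ranges over the functions in Definition 1. The choice $H(z)=\sin\sigma z$ gives $\Lambda(H)=2\psi(\sigma)$. We show that it is optimal.

Let $z_j=(j+\frac12)\pi/\sigma$ for $j\ge0$. The functions $\sin\nu z_j$ form a complete orthogonal system on $[0,\sigma]$. Two integrations by parts show that the coefficients of $\psi$ are

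$$
b_j=\frac{2}{\sigma z_j^2}\Big[(-1)^j\psi'(\sigma)-\int_0^\sigma\psi''(\nu)\sin(\nu z_j)\,d\nu\Big].
$$

Thus $\psi(\nu)=\sum_jb_j\sin\nu z_j$ uniformly on $[-\sigma,\sigma]$. We have

$$
\psi''(\nu)=e^{-\nu^2/2}\big[(\nu^2-1-a^2)\sin a\nu-2a\nu\cos a\nu\big],
$$

so $|\psi''(\nu)|\le a(3+a^2)\nu$ on $[0,1]$. Since $\psi'(0)=a$, the hypothesis on $\sigma$ gives

$$
\int_0^\sigma|\psi''|\le\frac a2\le\psi'(\sigma).
$$

Consequently $(-1)^jb_j\ge0$. Evaluating the series at $\nu=\sigma$ gives $\sum_j|b_j|=\psi(\sigma)$.

The identity

$$
\Lambda(H)=\sum_jb_j\big(H(z_j)-H(-z_j)\big)
$$

holds for $H(z)=e^{i\nu z}$ with $|\nu|\le\sigma$, since both sides equal $2i\psi(\nu)$. By Fourier inversion, it holds for integrable functions with spectrum in $[-\sigma,\sigma]$. For a general $H$, apply it to

$$
H((1-\delta)z)\Big(\frac{\sin(\delta\sigma z/2)}{\delta\sigma z/2}\Big)^2
$$

and let $\delta\to0$, using dominated convergence. Hence $\Lambda(H)\le2\sum_j|b_j|=2\psi(\sigma)$. ∎
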